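\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{crl}[thm]{Corollary}
\newtheorem{problem}{Open problem}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cut}{\mathrm{Cut}_n}
\newcommand{\Cn}{\mathcal{C}_n}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\In}{\mathcal{I}_n}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\large\bf The cut polytope fills all but an exponentially small\\ fraction of the elliptope}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
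We compare the volume of the cut polytope of the complete graph on $n$ vertices with that of its semidefinite relaxation, the elliptope. Avis, Devroye and Deza showed that the ratio $R_n$ of these volumes is at least $(2/\pi)^{n(n-1)/2}$. Hansen recently showed that $1-R_n$ decays faster than every power of $n$. We prove that $1-R_n\le e^{-cn}$ for an absolute constant $c>0$. The triangle inequalities show that this is best possible up to the value of $c$. More generally, for all $m\ge n\ge3$, the Gram matrix of $n$ independent uniform unit vectors in $\R^m$ lies outside the cut polytope with probability $\exp(-\Theta(m))$.

\section{Introduction and literature review}

This paper concerns two convex bodies: the cut polytope $\Cut$ and the elliptope $\In$, written in coordinates in which $\Cut\subseteq\In$. Both are defined in Section \ref{def} and are treated at length by Deza and Laurent \cite{DL}. Linear optimization over $\Cut$ is NP-hard, and $\In$ is the tractable relaxation used by Goemans and Williamson \cite{GW}. Following the approach of Lee and Morris \cite{LM}, we measure the quality of the relaxation by the volume ratio
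\[
R_n=\frac{\vol(\Cut)}{\vol(\In)} .
\]
Avis, Devroye and Deza found the leading term of $\log\vol(\Cut)$ from the following comparison.

\begin{thm}[Avis, Devroye and Deza {\cite[Theorem 5.3]{ADD}}]
\[
(2/\pi)^{\binom n2}\le R_n\le 1 .
\]
\end{thm}

They asked whether $\log R_n/\binom n2$ converges. Hansen showed that the limit is zero, and in fact that $R_n\to1$. His bounds are the strongest that we know of.

\begin{thm}[Hansen {\cite[Theorems 2 and 6]{H}}]\label{hansen}
For every $\alpha>0$,
\[
(1-o(1))\frac{n^{5/2}}{\sqrt{2\pi}}\Big(\frac{16}{27}\Big)^{n/2}\le 1-R_n=O(n^{-\alpha}).
\]
\end{thm}

The left side is the fraction of the elliptope removed by the triangle inequalities. Table \ref{tab} shows that the convergence is not visible in the range where exact volumes are available.

\begin{table}[ht]
\centering
\caption{Values of $R_n$ from \cite{ADD} and estimates (*) from \cite{H}.}\label{tab}
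\smallskip
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$n$&3&7&15&40&52&60\\
\hline
$R_n$&0.540&0.019&0.000617*&0.633*&0.962*&0.9944*\\
\hline
\end{tabular}
\end{table}

Theorem \ref{hansen} leaves $-\log(1-R_n)$ anywhere between $\omega(\log n)$ and $O(n)$. Our main result determines its order. We prove that there is an absolute constant $c>0$ such that
\[
(1-e^{-cn})\,\vol(\In)\le\vol(\Cut)\le\vol(\In)\qquad(n\ge3),
\]
and therefore
\[
1-R_n=\exp(-\Theta(n)).
\]
We do not determine the best value of $c$.

A uniform point of the elliptope is the Gram matrix of $n$ random unit vectors in $\R^{n+1}$. We prove more generally that for vectors in $\R^m$, with any $m\ge n$, the Gram matrix lies outside the cut polytope with probability $\exp(-\Theta(m))$. The range of $m$ is optimal. Hansen \cite[Corollary 2]{H} showed that the probability of membership is zero for $m=n-1$ and tends to one for $m=n$.

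The proof puts weights on the cuts and shows that no hyperplane separates the weighted cuts from the Gram matrix. Hansen also uses weights to exclude all separating hyperplanes at once, and our last step is of the same kind. To reach exponentially small probabilities, we expand the weights by polynomial degree, as in the low-degree method of statistics \cite{KWB}. The terms of degree above $\delta n$ are handled by a second moment computation, similar in spirit to that for the symmetric binary perceptron \cite{APZ}. The main new ingredient is Theorem \ref{moments}, which bounds the $p$-th moment of the term of degree $D$ in the whole range $pD\le n$. Its proof uses Wick diagrams for polynomials in inner products, for which see also Jones and Potechin \cite{JP}.

Section \ref{def} contains the definitions and sets up the expansion. Sections \ref{high} and \ref{low} treat the terms of high and low degree, respectively. The volume estimate is proved in Section \ref{main}, and we close with two open problems.

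\section{Definitions}\label{def}

\begin{dfn}[Elliptope and cut polytope]
The elliptope $\En$ is the set of positive semidefinite $n\times n$ matrices with unit diagonal. It contains the polytope
\[
\Cn=\mathrm{conv}\{xx^T:x\in\{-1,1\}^n\}.
\]
Both are full-dimensional in the coordinates $(y_{ij})_{i<j}$. Their images under $y_{ij}\mapsto(1-y_{ij})/2$ are $\In$ and $\Cut$.
\end{dfn}

\begin{dfn}[Random Gram matrix $Y_{n,m}$]
Let $v_1,\dots,v_n$ be independent uniform unit vectors in $\R^m$, and let $V$ be the matrix with rows $v_i^T$. We put $Y_{n,m}=VV^T$.
\end{dfn}

For $m\ge n$, the density of $Y_{n,m}$ on $\En$ is \cite[Section 5.1]{M}
\begin{equation}\label{density}
\frac{\Gamma(m/2)^n}{\pi^{n(n-1)/4}\prod_{k=0}^{n-1}\Gamma((m-k)/2)}\,(\det Y)^{(m-n-1)/2}.
\end{equation}
In particular $R_n=\PP(Y_{n,n+1}\in\Cn)$.

\emph{From here through Proposition \ref{core}, we take $m=n+2$ and assume that $m$ is sufficiently large.} The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a subscript $\delta$ or $\eta$ indicates otherwise. We write $\|\cdot\|_F$ and $\|\cdot\|_\op$ for the Frobenius and operator norms.

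Let $\sigma$ be the uniform probability measure on the sphere of radius $\sqrt m$ in $\R^m$, and let $\gamma$ be the standard Gaussian measure on $\R^m$. Let $q$ and $w$ be the first coordinates of independent uniform unit vectors in $\R^m$ and $\R^{m-1}$. The density of $q$ is $\omega_m(1-s^2)^{(m-3)/2}$ with $\omega_m\sim\sqrt{m/2\pi}$, and $\PP(|q|>s)\le2e^{-ms^2/2}$.

We recall some classical facts about spherical harmonics (see \cite{DX} and \cite[Chapter 18]{DLMF}). Let $\nu_j\le\binom{m+j-1}{j}$ be the dimension of the space of spherical harmonics of degree $j$ in $m$ variables. Its reproducing kernel on the unit sphere is $\nu_jP_j(\ip xy)$, where $P_j$ is the Gegenbauer polynomial normalized by $P_j(1)=1$. It has the parity of $j$, and $|P_j|\le1$ on $[-1,1]$. For unit vectors $x,y$ and $s,s'\in[-1,1]$,
\begin{align}
\E\,P_j(\ip{v_1}x)P_k(\ip{v_1}y)&=\mathbf 1_{j=k}\,P_j(\ip xy)/\nu_j,\label{orth}\\
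P_j(s)&=\E\big(s+\mathrm i\,w\sqrt{1-s^2}\big)^j,\label{laplace}\\
P_j(s)P_j(s')&=\E\,P_j\big(ss'+w\sqrt{(1-s^2)(1-s'^2)}\big).\label{product}
\end{align}
For $0\le t<1$ the Poisson kernel $\sum_jt^j\nu_jP_j$ is nonnegative. For $1\le p<\infty$, the Poisson integral of a function in $L^p$ converges to it in $L^p$ as $t\uparrow1$.

By \eqref{laplace}, $P_j$ has leading coefficient $\lambda_j=\E(1+w)^j\le2^j$. The homogeneous form of $P_j/\lambda_j$ is
\begin{equation}\label{H}
H_j(v,g)=\sum_{0\le r\le j/2}(-1)^rh_{j,r}\ip vg^{j-2r}|v|^{2r}|g|^{2r}.
\end{equation}
It is harmonic in $v$ and in $g$, and
\begin{equation}\label{h}
h_{j,r}=\frac{j!}{2^rr!\,(j-2r)!\prod_{k=1}^r(m+2j-2-2k)}\le\frac{j!}{r!\,(j-2r)!\,(2m)^r}.
\end{equation}

Put $\tau=m^{-1/2}$, so that $P_2(\tau)=0$. Let $J=\{0,4,6,8,\dots\}$, and for $j\in J$ set
\[
\chi_j=\nu_jP_j(\tau)^2,\qquad u_j=\nu_jP_j(\tau)\lambda_jm^{-j/2}.
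\]

\begin{lem}\label{coef}
For $j\in J\setminus\{0\}$ we have $\chi_j\le Cj$. If also $j\le m$, then $|u_j|\le(C/j)^{j/2}$.
\end{lem}

\begin{proof}
Let $\rho(s)=(s^2+(1-s^2)w^2)^{1/2}$, which increases with $|s|$. By \eqref{laplace},
\begin{equation}\label{rho}
|P_j(s)|\le\E\rho(s)^j.
\end{equation}
The variable $\rho(q)^2$ is distributed as the sum of the squares of two coordinates of $v_1$. Its $k$-th moment is $k!/(m/2)_k$, where $(x)_k$ is the rising factorial. Since $\PP(|q|\ge\tau)\ge c$, we get $|P_{2k}(\tau)|\le Ck!/(m/2)_k$. Also
\[
\nu_{2k}\le\frac{(m)_{2k}}{(2k)!}=\frac{(m/2)_k\,((m+1)/2)_k}{k!\,(1/2)_k}.
\]
Therefore
\[
\chi_{2k}\le C\frac{k!}{(1/2)_k}\cdot\frac{((m+1)/2)_k}{(m/2)_k}\le C\Big(\frac{k!}{(1/2)_k}\Big)^2\le Ck .
\]
For $j\le m$, use $|u_j|\le2^j(\nu_j\chi_j)^{1/2}m^{-j/2}$ and $\nu_j\le(2em/j)^j$.
\end{proof}

\begin{dfn}[The terms of the expansion]
Let $\mathcal P\subset L^2(\sigma)$ be the space of polynomials of degree at most $6$. For $D\ge0$ and $f\in\mathcal P$, put
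\[
W_D(g)=\sum_{\substack{j_1,\dots,j_n\in J\\ j_1+\dots+j_n=D}}\ \prod_{i=1}^nu_{j_i}H_{j_i}(v_i,g),
\qquad
\Lambda_D(f)=\int W_Df\,d\sigma .
\]
We regard $\Lambda_D$ as a random element of the dual Hilbert space $\mathcal P^*$.
\end{dfn}

The polynomial $W_D$ is homogeneous of degree $D$. We have $W_0=1$, and $W_D=0$ for $D\notin J$. For $|g|^2=m$,
\begin{equation}\label{onsphere}
u_jH_j(v_i,g)=\nu_jP_j(\tau)P_j(\tau\ip{v_i}g).
\end{equation}
We will see that $\sum_D\Lambda_D$ is integration against a measure on the compact set
\[
S=\{g\in\R^m:|g|^2=m,\ Vg\in\{-1,1\}^n\}.
\]
This set is relevant because multiplication by $V$ and $V^T$ gives
\begin{equation}\label{lift}
I_m\in\mathrm{conv}\{gg^T:g\in S\}\quad\Longrightarrow\quad Y_{n,m}\in\Cn .
\end{equation}

\section{Second moments of the terms of high degree}\label{high}

\begin{prp}\label{tail}
The series $\Lambda=\sum_D\Lambda_D$ converges in mean square. There is an absolute constant $\delta_0>0$ such that, for each fixed $\delta\in(0,\delta_0]$ and all large $m$,
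\[
\E\Big\|\sum_{D>\delta m}\Lambda_D\Big\|^2\le e^{-c_\delta m}.
\]
\end{prp}

\begin{proof}
For $0\le t<1$ let $K_t=\sum_{j\in J}t^j\chi_jP_j$, and write $K_t^n=\sum_Dt^DF_D$. These series converge absolutely and uniformly on $[-1,1]$ by Lemma \ref{coef}. By \eqref{orth} and \eqref{onsphere},
\[
\E\,W_D(g)W_{D'}(g')=\mathbf 1_{D=D'}F_D(\ip g{g'}/m)\qquad(|g|^2=|g'|^2=m).
\]
The reproducing kernel of $\mathcal P$ is given by $\Psi=\sum_{j\le6}\nu_jP_j$, and $|\Psi|\le Cm^6$. Hence the $\Lambda_D$ are orthogonal in mean square, and $\E\|\Lambda_D\|^2=\E F_D(q)\Psi(q)$.

We first sum the series. Let $K$ be the density, with respect to the law of $q$, of $\pm\tau^2+(1-\tau^2)w$, where the sign is uniform and independent of $w$. By \eqref{product}, $\E K(q)P_j(q)$ equals $P_j(\tau)^2$ for even $j$ and zero for odd $j$. So $K_t$ is the Poisson integral of $K$. Dividing the two densities gives
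\[
\sqrt{1-s^2}\,K(s)=\frac{\omega_{m-1}}{2\omega_m(1-1/m)^{m-3}}\sum_\pm\Big(1-\frac2{m(1\pm s)}\Big)_+^{(m-4)/2}.
\]
As $m\to\infty$, this converges uniformly on $(-1,1)$ to
\[
L(s)=\tfrac12\big(e^{s/(1+s)}+e^{-s/(1-s)}\big)=e^{-s^2/(1-s^2)}\cosh\frac s{1-s^2}.
\]
For $0<s^2<1/2$, the inequality $\cosh x\le e^{x^2/2}$ gives $L(s)<1$. For $s^2\ge1/2$ we have $L(s)\le(e^{1/2}+e^{-2})/2<0.9$. Since $m=n+2$, it follows that for each fixed $\eta>0$,
\begin{equation}\label{far}
\E[K(q)^n;|q|>\eta]=\omega_m\int_{\eta<|s|<1}\big(\sqrt{1-s^2}K(s)\big)^n\frac{ds}{\sqrt{1-s^2}}\le e^{-c_\eta m}.
\end{equation}
The integral is also finite for $\eta=0$. Thus $K\in L^n$, and $K_t^n\to K^n$ in $L^1$. Letting $t\uparrow1$ gives $\sum_D\E\|\Lambda_D\|^2=\E K(q)^n\Psi(q)<\infty$. This proves convergence, and also
\begin{equation}\label{diff}
\E\Big\|\sum_{D>\delta m}\Lambda_D\Big\|^2\le Cm^6\,\E\Big|K(q)^n-\sum_{D\le\delta m}F_D(q)\Big|.
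\end{equation}

We estimate the right side first for small $|q|$. Let $|s|\le1/8$ and $j\in J\setminus\{0\}$. By Lemma \ref{coef} and \eqref{rho}, $\chi_j|P_j(s)|\le\alpha_j+\beta_j$, where
\[
\alpha_j=Cj\,\E[\rho(s)^j;|w|\le1/8],\qquad\beta_j=Cj\,\E[\rho(s)^j;|w|>1/8].
\]
In the first expectation $\rho(s)^2\le s^2+w^2\le1/16$. In the second we use $1-\rho(s)^2=(1-s^2)(1-w^2)$ and the Cauchy--Schwarz inequality. This gives
\begin{align*}
\alpha&:=\sum_{j\ge4}2^j\alpha_j\le C\,\E\rho(s)^4\le C(s^4+m^{-2}),\\
\beta&:=\sum_{j\ge4}\beta_j\le C\,\E[(1-w^2)^{-2};|w|>1/8]\le e^{-cm}.
\end{align*}
In particular the series for $K_t(s)$ converges absolutely at $t=1$, so $K^n=\sum_DF_D$ almost everywhere on $[-1/8,1/8]$. Separating the products that contain some $\beta_j$ from those that contain none, we obtain
\[
\sum_{D>\delta m}|F_D(s)|\le(2^{-\delta m}+n\beta)e^{n(\alpha+\beta)}\le C(2^{-\delta m}+ne^{-cm})e^{C_1ms^4}
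\]
with an absolute constant $C_1$. Fix $\eta\in(0,1/8]$ with $C_1\eta^2\le1/4$. As $\E e^{mq^2/4}\le3$, the event $|q|\le\eta$ makes an exponentially small contribution to \eqref{diff}.

Finally, for all $s\in[-1,1]$ and $0<t\le1/2$, Lemma \ref{coef} gives
\[
\sum_{D\le\delta m}|F_D(s)|\le t^{-\delta m}(1+Ct^4)^n.
\]
Choose $t$, and then $\delta_0$, so that this is at most $e^{\eta^2m/4}$ for $\delta\le\delta_0$. By \eqref{far} and $\PP(|q|>\eta)\le2e^{-\eta^2m/2}$, the event $|q|>\eta$ also makes an exponentially small contribution.
\end{proof}

\begin{prp}\label{measure}
Almost surely there is a finite nonnegative measure $\mu$ on $S$ such that $\Lambda(f)=\int f\,d\mu$ for all $f\in\mathcal P$.
\end{prp}

\begin{proof}
For $0\le t<1$ let $\varphi_t=\sum_{j\in J}t^j\nu_jP_j(\tau)P_j$. By \eqref{product} with $s'=\pm\tau$, each value of $\varphi_t$ on $[-1,1]$ is an average of values of the Poisson kernel. Hence
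\[
d\mu_t(g)=\prod_{i=1}^n\varphi_t(\tau\ip{v_i}g)\,d\sigma(g)
\]
is a nonnegative measure. It acts on $\mathcal P$ as $\sum_Dt^D\Lambda_D$. This converges to $\Lambda$ in mean square as $t\uparrow1$, and so almost surely along some sequence. Along that sequence the total masses are bounded, and any weak limit point $\mu$ of the $\mu_t$ represents $\Lambda$.

Let $f_0(g)=\sum_i(\ip{v_i}g^2-1)^2$. For even $j$ we have $\E P_j(q)\varphi_t(q)=t^jP_j(\tau)$. Therefore $\E\varphi_t(q)=1$, and
\[
\E\int f_0\,d\mu_t=n\,\E\,(mq^2-1)^2\varphi_t(q)\longrightarrow n(m\tau^2-1)^2=0 .
\]
By Fatou's lemma $\Lambda(f_0)=0$ almost surely, so $\mu$ is supported on $S$.
\end{proof}

\section{High moments of the terms of low degree}\label{low}

For a real $m\times m$ matrix $A$, let $\partial_A=\sum_{x,y}A_{xy}\,\partial^2/\partial g_x\partial g_y$. For $0\le\ell\le3$, define the random multilinear form
\[
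T_D^\ell(A_1,\dots,A_\ell)=\int\partial_{A_1}\cdots\partial_{A_\ell}W_D\,d\gamma .
\]
Let $\|T_D^\ell\|$ be its largest absolute value on matrices of Frobenius norm one. For $\ell=0$ this is just $|T_D^0|$.

Fix $D\ge4$ and an even integer $p\ge2$ with $N:=pD\le m$. An \emph{array} is an $n\times p$ matrix $\mathbf j=(j_{ia})$ with entries in $J$ and all column sums equal to $D$. Its row sums are denoted by $d_i$. Products over $i,a$ are taken over the nonzero entries. Let $z_1,\dots,z_n,g_1,\dots,g_p$ be independent standard Gaussian vectors in $\R^m$. For fixed $A_1,\dots,A_\ell$, put
\[
M(\mathbf j)=\E\prod_{a=1}^p\Big(\partial_{A_1}\cdots\partial_{A_\ell}\prod_{i=1}^nH_{j_{ia}}(z_i,g_a)\Big),
\]
where the derivatives in the $a$-th factor act on $g_a$.

\begin{lem}\label{wick}
If $A_1,\dots,A_\ell$ have operator norm at most one, then
\[
|M(\mathbf j)|\le C^N\prod_{i,a}(m\,d_i\,D\,j_{ia})^{j_{ia}/4}.
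\]
\end{lem}

\begin{proof}
Discard the zero rows, and expand each $H_{j_{ia}}$ by \eqref{H}. A term is specified by integers $r_{ia}$. The \emph{cell} $(i,a)$ then supplies $k_{ia}=j_{ia}-2r_{ia}$ factors $\ip{z_i}{g_a}$, together with $r_{ia}$ factors $\ip{z_i}{z_i}$ and $r_{ia}$ factors $\ip{g_a}{g_a}$. We regard all factors as distinct, each having two slots. Wick's formula \cite[Theorem 1.28]{J} expresses the expectation of their product as a sum over the pairings of the slots in which paired slots hold the same vector. A pairing links the factors into closed loops, and its weight is $m^{\#\mathrm{loops}}$. We make three observations.

First, $H_j(\cdot,g)$ is homogeneous and harmonic, so it equals its own Wick product. The expectation of a product of Wick products involves only pairings with no pair inside a single Wick product \cite[Theorem 3.12]{J}. Taking the expectation over the $z_i$ before differentiating, we may therefore omit every pairing that joins two $z_i$-slots of the same cell.

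Second, an operator $\partial_A$ selects an ordered pair of unused $g_a$-slots and joins them through the matrix $A$. Thus the derivatives mark and orient $\ell$ of the pairs in a pairing of the $D$ slots of $g_a$. This can be done in at most $D^\ell$ ways for each $a$. A loop now contributes the trace of a product of matrices of operator norm at most one, which is at most $m$ in absolute value. After taking absolute values, the derivatives therefore cost a factor of at most $D^{3p}\le C^N$.

Third, suppose that a factor $\ip{g_a}{g_a}$ is added to a product having $b$ slots of $g_a$. It either forms a new loop or is inserted into an existing pair, the latter in $b$ ways. This multiplies the sum of the weights by $m+b\le2m$, and it does not affect the restriction on the $z_i$-slots. So each such factor may be deleted at a cost of $2m$.

Call a loop \emph{short} if it consists of one factor $\ip{z_i}{z_i}$ or of two factors $\ip{z_i}{g_a}$. By the first observation, the remaining pairings have no short loops. Let $r_i=\sum_ar_{ia}$, and let $Z(k,r)$ be the total weight of all pairings without short loops of
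\[
\prod_{i,a}\ip{z_i}{g_a}^{k_{ia}}\prod_i\ip{z_i}{z_i}^{r_i}.
\]
Using \eqref{h}, we have shown that
\begin{equation}\label{MZ}
|M(\mathbf j)|\le C^N\sum_{(r_{ia})}Z(k,r)\prod_{i,a}\frac{j_{ia}!}{r_{ia}!\,k_{ia}!}.
\end{equation}

We bound $Z$ through its generating function. For variables $\xi=(\xi_{ia})$ and $x=(x_i)$, let $X=\xi\xi^T+\mathrm{diag}(x)$. Near the origin, integrating first over the $g_a$ and then over the $z_i$ gives
\[
\E\exp\Big(\sum_{i,a}\xi_{ia}\ip{z_i}{g_a}+\sum_i\frac{x_i}2|z_i|^2\Big)=\det(I-X)^{-m/2}=\exp\Big(\frac m2\sum_{s\ge1}\frac{\tr X^s}s\Big).
\]
This is the exponential generating function of all pairings. By the exponential formula, its logarithm is that of single loops. The short loops contribute $\frac m2(\sum x_i+\sum\xi_{ia}^2)=\frac m2\tr X$ to the logarithm. Consequently
\begin{equation}\label{gf}
\sum_{k,r}Z(k,r)\prod_{i,a}\frac{\xi_{ia}^{k_{ia}}}{k_{ia}!}\prod_i\frac{(x_i/2)^{r_i}}{r_i!}=\exp\Big(\frac m2\sum_{s\ge2}\frac{\tr X^s}s\Big),
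\end{equation}
an identity of power series with nonnegative coefficients. We evaluate it at
\[
\xi_{ia}=\frac{j_{ia}^{3/4}}{2(md_iD)^{1/4}},\qquad x_i=\frac14\sqrt{\frac{d_i}m}.
\]
Then $\|\mathrm{diag}(x)\|_F^2=N/(16m)$, and
\[
\|\xi\xi^T\|_F^2=\frac1{16m}\sum_{i,i',a,a'}\frac{(j_{ia}j_{i'a}j_{ia'}j_{i'a'})^{3/4}}{D\sqrt{d_id_{i'}}}.
\]
The summand is the geometric mean of $j_{ia}j_{i'a}j_{ia'}/(Dd_i)$ and the three expressions obtained from it by exchanging $i$ with $i'$, $a$ with $a'$, or both. Each of these four expressions sums to $N$. By the arithmetic--geometric mean inequality, $\|\xi\xi^T\|_F^2\le N/(16m)$. Hence $\|X\|_F\le\frac12\sqrt{N/m}\le\frac12$. Since $\tr X^s\le\|X\|_F^s$ for $s\ge2$, the right side of \eqref{gf} is at most $e^{N/8}$.

As $r_i\le d_i/2$, we have $r_i!\,(2/x_i)^{r_i}\le(4\sqrt{md_i})^{r_i}$. Keeping a single term of \eqref{gf} gives
\[
Z(k,r)\le e^{N/8}\prod_{i,a}k_{ia}!\,\xi_{ia}^{-k_{ia}}\big(4\sqrt{md_i}\big)^{r_{ia}}.
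\]
Substituting this in \eqref{MZ} and summing over each $r_{ia}$, we get
\[
|M(\mathbf j)|\le C^N\prod_{i,a}j_{ia}!\,\xi_{ia}^{-j_{ia}}\exp\big(4\xi_{ia}^2\sqrt{md_i}\big).
\]
The lemma follows from $4\xi_{ia}^2\sqrt{md_i}=j_{ia}^{3/2}D^{-1/2}\le j_{ia}$ and $j!\le j^j$.
\end{proof}

\begin{thm}\label{moments}
For $0\le\ell\le3$, $D\ge4$ and even $p\ge2$ with $pD\le m$,
\[
\big(\E\|T_D^\ell\|^p\big)^{1/p}\le C^D\Big(\frac{pD}m\Big)^{D/8-\ell/2}.
\]
\end{thm}

\begin{proof}
First fix $A_1,\dots,A_\ell$ of operator norm at most one. We may take $v_i=z_i/|z_i|$, which is independent of $|z_i|$. By homogeneity,
\[
\E\,T_D^\ell(A_1,\dots,A_\ell)^p=\sum_{\mathbf j}\frac{M(\mathbf j)\prod_{i,a}u_{j_{ia}}}{\prod_i\E|z_i|^{d_i}}.
\]
If a row of $\mathbf j$ has exactly one nonzero entry, then $M(\mathbf j)=0$, because $\E H_j(z_i,g)=0$ for $j>0$ and every $g$. So we only need arrays in which every nonzero $d_i$ is at least $8$. By Lemmas \ref{coef} and \ref{wick} and the bound $\E|z_i|^{d_i}\ge m^{d_i/2}$, the term of $\mathbf j$ has absolute value at most
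\[
C^N\prod_{i,a}\Big(\frac{d_iD}{mj_{ia}}\Big)^{j_{ia}/4}=C^N\Big(\frac Nm\Big)^{N/4}\prod_{i,a}\Big(\frac{d_i/p}{j_{ia}}\Big)^{j_{ia}/4}.
\]
For $y\ge0$ we have $1+\sum_{j\ge4}(y/j)^{j/4}\le e^{Cy}$. Indeed, the sum is at most $Cy$ when $y\le1$, and for $y\ge1$ we use $(y/j)^{j/4}\le2^{-j/4}e^{y/2}$. Hence, for fixed row sums, the last product sums over $\mathbf j$ to at most $\prod_i(e^{Cd_i/p})^p=e^{CN}$. At most $N/8$ of the row sums are nonzero, so the number of choices of $(d_i)$ is at most
\[
2^N\sum_{k\le N/8}\binom mk\le2^N\Big(\frac{8em}N\Big)^{N/8}.
\]
Combining these bounds and rescaling, we find that for all fixed matrices
\begin{equation}\label{fixed}
\E\,T_D^\ell(A_1,\dots,A_\ell)^p\le C^N\Big(\frac Nm\Big)^{N/8}\prod_{s=1}^\ell\|A_s\|_\op^p .
\end{equation}

To pass to the supremum, let $G_1,\dots,G_\ell$ be $m\times m$ matrices with independent standard Gaussian entries, independent of each other and of $V$. Given $V$, choose $A_1,\dots,A_\ell$ of Frobenius norm one that attain $\|T_D^\ell\|$, and let $\zeta_s=\tr(G_sA_s^T)$. These are independent standard Gaussian variables. Given also the $\zeta_s$, the mean of $T_D^\ell(G_1,\dots,G_\ell)$ is $\pm\zeta_1\cdots\zeta_\ell\|T_D^\ell\|$. Jensen's inequality and $\E\zeta_s^p\ge(p/e)^{p/2}$ give
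\[
(p/e)^{\ell p/2}\,\E\|T_D^\ell\|^p\le\E\,T_D^\ell(G_1,\dots,G_\ell)^p .
\]
We bound the right side by \eqref{fixed} and the standard estimate $\E\|G_s\|_\op^p\le(C\sqrt m)^p$ for $p\le m$ \cite[Section 4.4]{V}. The result is
\[
\big(\E\|T_D^\ell\|^p\big)^{1/p}\le C^D(m/p)^{\ell/2}(pD/m)^{D/8},
\]
and the theorem follows since $D^{\ell/2}\le C^D$.
\end{proof}

\begin{crl}\label{lowtail}
There is an absolute constant $C_0\ge1$ such that for each $\theta\in(0,1]$, with probability at least $1-m2^{-\theta m/2}$,
\[
\|T_D^\ell\|\le C_0^D\,\theta^{D/8-\ell/2}\qquad\text{for all }4\le D\le\theta m/4,\ 0\le\ell\le3 .
\]
\end{crl}

\begin{proof}
For each $D$ choose an even $p$ with $\theta m/2\le pD\le\theta m$. By Markov's inequality, $\|T_D^\ell\|$ exceeds $2^D$ times the bound of Theorem \ref{moments} with probability at most $2^{-pD}$. There are at most $m$ pairs $(D,\ell)$.
\end{proof}

\section{Asymptotic volume of the cut polytope}\label{main}

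For $g\in S$, the matrix $gg^T-I_m$ lies in the linear space
\[
\mathcal A=\{A=A^T:\ \tr A=0,\ v_i^TAv_i=0\text{ for }1\le i\le n\}.
\]
Corollary \ref{lowtail} gives a small bound only when $D>4\ell$. For $\ell\le2$ we treat the remaining terms directly.

\begin{lem}\label{small}
We have $T_D^\ell=0$ if $D\in\{4,6\}$ and $2\ell<D$. If $\|V\|_\op\le5$, $A\in\mathcal A$ and $\|A\|_F=1$, then
\[
T_4^2(A,A)\ge-C/m,\qquad T_8^2(A,A)\ge-C/m .
\]
\end{lem}

\begin{proof}
Derivatives of harmonic polynomials are harmonic, and a homogeneous harmonic polynomial of positive degree has Gaussian mean zero. This proves the first claim. It also shows that the terms $u_8H_8(v_i,g)$ of $W_8$ do not contribute to $T_8^2$.

Let $B_i=h_{4,2}I-h_{4,1}v_iv_i^T$ and $B=\sum_iB_i=nh_{4,2}I-h_{4,1}V^TV$. By \eqref{h}, $h_{4,1}\le6/m$ and $h_{4,2}\le3/m^2$. So $B_i$ has nuclear norm at most $9/m$, and $\|B\|_\op\le C/m$. Since $A\in\mathcal A$,
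\[
H_4(v_i,g)=\ip{v_i}g^4+(g^TB_ig)|g|^2,\qquad\partial_AH_4(v_i,g)=8g^TB_iAg .
\]
Hence $T_4^2(A,A)=16u_4\tr(BA^2)=O(1/m)$.

For a symmetric matrix $X$, let $\widetilde X$ be the symmetrization of the $4$-tensor $X\otimes I$. The coefficient tensor of $H_4(v_i,\cdot)$ is $U_i=v_i^{\otimes4}+\widetilde B_i$. It is traceless, and its contraction with $A$ is the matrix $E_i=(B_iA+AB_i)/3$. Write $[U,U']=\ip U{(A\otimes A\otimes I\otimes I)U'}$.

Apply Wick's formula to $\int\partial_A^2\big(H_4(v_i,g)H_4(v_k,g)\big)d\gamma$. By tracelessness, the two pairs that do not carry $A$ must join $U_i$ to $U_k$. The two pairs that carry $A$ either do the same, or lie one in each tensor. So there are positive absolute constants $\kappa,\kappa'$ with
\[
T_8^2(A,A)=u_4^2\sum_{i\ne k}\big(\kappa\tr(E_iE_k)+\kappa'[U_i,U_k]\big).
\]
For the first part, $\sum_{i\ne k}\tr(E_iE_k)\ge-\sum_i\|E_i\|_F^2\ge-C/m$. For the second,
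\begin{align*}
\sum_{i\ne k}[U_i,U_k]={}&\sum_{i\ne k}\ip{v_i}{v_k}^2(v_i^TAv_k)^2+2\sum_i[v_i^{\otimes4},\widetilde B-\widetilde B_i]\\
&+[\widetilde B,\widetilde B]-\sum_i[\widetilde B_i,\widetilde B_i].
\end{align*}
The first sum on the right is nonnegative. The second is $O(1/m)$, because $|[v_i^{\otimes4},\widetilde X]|\le\|X\|_\op|Av_i|^2$ and $\sum_i|Av_i|^2=\|VA\|_F^2\le25$.

The quantity $[\widetilde X,\widetilde X]$ is an average of terms, each of which is a trace or a product of two traces containing in all two copies of $X$ and two of $A$. Each term is at most $m\|X\|_\op^2$ in absolute value, so $[\widetilde B,\widetilde B]=O(1/m)$.

Now let $X=B_i$. A trace containing $B_i$ once is $O(m^{-1})$, and a trace containing it twice is $O(m^{-2})$. A trace without $B_i$ is $\tr A=0$, $\tr A^2=1$ or $\tr I=m$. In the last case the other trace is
\[
\tr(AB_iAB_i)=h_{4,2}^2-2h_{4,1}h_{4,2}|Av_i|^2=O(m^{-3}).
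\]
Thus $[\widetilde B_i,\widetilde B_i]=O(m^{-2})$ for each $i$, which completes the proof.
\end{proof}

\begin{prp}\label{core}
For all large $n$, $\PP(Y_{n,n+2}\notin\Cn)\le e^{-cn}$.
\end{prp}

\begin{proof}
Let $\theta_0=(2C_0)^{-8}$, and let $\theta\le\min(\theta_0,\delta_0)$ be a small positive absolute constant, to be chosen below. The constants $C$ in this proof do not depend on $\theta$. Outside an event of exponentially small probability, all of the following hold:
\begin{itemize}
\item the bounds of Corollary \ref{lowtail}, both for $\theta_0$ and for $\theta$;
\item $\|\sum_{D>\theta m/4}\Lambda_D\|\le m^{-4}$, by Proposition \ref{tail} and Markov's inequality;
\item $\Lambda$ is represented by a measure $\mu$ on $S$, by Proposition \ref{measure};
\item $\|V\|_\op\le5$.
\end{itemize}
For the last item, write $v_i=z_i/|z_i|$. Except with exponentially small probability, the matrix with rows $z_i^T$ has norm at most $\frac52\sqrt m$ and all $|z_i|$ are at least $\frac12\sqrt m$ \cite[Sections 3.1 and 7.3]{V}. We show that these four properties imply $Y_{n,m}\in\Cn$.

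In the next display, sums run over $4\le D\le\theta m/4$. The first three bounds use Corollary \ref{lowtail} for $\theta$, and the first two also use the vanishing statement of Lemma \ref{small}. The last uses the corollary for $\theta_0$. Summing geometric series,
\begin{equation}\label{sums}
\begin{gathered}
\sum_D|T_D^0|\le C\theta,\qquad\sum_D\|T_D^1\|\le C\theta^{1/2},\qquad\sum_{D\ge10}\|T_D^2\|\le C\theta^{1/4},\\
\sum_D\|T_D^\ell\|\le C\quad(0\le\ell\le3).
\end{gathered}
\end{equation}

Let $A\in\mathcal A$ with $\|A\|_F=1$, and put $Q(g)=g^TAg$. Gaussian integration by parts, with $\tr A=0$ and $\tr A^2=1$, gives
\begin{align*}
\int W_DQ\,d\gamma&=T_D^1(A),\\
\int W_DQ^2\,d\gamma&=T_D^2(A,A)+4T_D^1(A^2)+2T_D^0,\\
\int W_DQ^3\,d\gamma&=T_D^3(A,A,A)+12T_D^2(A,A^2)+24T_D^1(A^3)+6T_D^1(A)+8\tr(A^3)T_D^0 .
\end{align*}
By homogeneity, for $D\in J$,
\[
\Lambda_D(Q^\ell)=\frac{m^{D/2+\ell}}{\int|g|^{D+2\ell}d\gamma}\int W_DQ^\ell\,d\gamma ,
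\]
and the fraction lies in $(0,1]$. For $D=0$ we get $\Lambda_0(1)=1$, $\Lambda_0(Q)=0$, $\Lambda_0(Q^2)=2m/(m+2)$ and $|\Lambda_0(Q^3)|\le8$. Since $|Q|\le m$ on the sphere, the terms with $D>\theta m/4$ contribute at most $1/m$ in absolute value to each $\Lambda(Q^\ell)$. Thus \eqref{sums} and Lemma \ref{small} yield
\begin{align*}
\Lambda(1)&\ge1-C\theta-1/m,&|\Lambda(Q)|&\le C\theta^{1/2}+1/m,\\
\Lambda(Q^2)&\ge2-C\theta^{1/4}-C/m,&|\Lambda(Q^3)|&\le C .
\end{align*}
Fix $\theta$ so small that, for large $m$ and all such $A$,
\begin{equation}\label{key}
\Lambda(1)>0,\qquad\Lambda(Q)\Lambda(Q^3)<1\le\Lambda(Q^2)^2 .
\end{equation}

In particular $S$ is nonempty. Suppose that $I_m\notin\mathrm{conv}\{gg^T:g\in S\}$. Then the origin can be strictly separated, within $\mathcal A$, from the compact set $\{gg^T-I_m:g\in S\}$. So some $A\in\mathcal A$ with $\|A\|_F=1$ satisfies $Q(g)=\tr(A(gg^T-I_m))>0$ on $S$. The Cauchy--Schwarz inequality for $\mu$ then gives $\Lambda(Q^2)^2\le\Lambda(Q)\Lambda(Q^3)$, contradicting \eqref{key}. The proposition follows from \eqref{lift}.
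\end{proof}

We now drop the assumption $m=n+2$.

\begin{thm}\label{gram}
There are absolute constants $c,C>0$ such that, for all $m\ge n\ge3$,
\[
e^{-Cm}\le\PP(Y_{n,m}\notin\Cn)\le e^{-cm}.
\]
\end{thm}

\begin{proof}
By \eqref{density}, the probability is less than one for each pair $(n,m)$. So it suffices to prove the upper bound for large $m$. If $m\ge n+2$, then $Y_{n,m}$ is distributed as a principal submatrix of $Y_{m-2,m}$. Membership in the cut polytope passes to principal submatrices, so Proposition \ref{core} applies.

Let $m\in\{n,n+1\}$, and put $b=(n+2-m)/2$ and $\Delta=\det Y_{n,m}$. By \eqref{density},
\[
\E[\Delta^b;Y_{n,m}\notin\Cn]=\PP(Y_{n,n+2}\notin\Cn)\,\E\Delta^b .
\]
H\"older's inequality therefore gives
\begin{equation}\label{holder}
\PP(Y_{n,m}\notin\Cn)^5\le\PP(Y_{n,n+2}\notin\Cn)\cdot\E\Delta^b\,\big(\E\Delta^{-b/4}\big)^4 .
\end{equation}
We have $\Delta=\prod_{k=1}^{n-1}\Delta_k$, where $\Delta_k$ is the squared distance from $v_{k+1}$ to the span of $v_1,\dots,v_k$. The $\Delta_k$ are independent, and $\Delta_k$ has the beta distribution with parameters $(m-k)/2\ge1/2$ and $k/2$. Uniformly for $-1/4\le t\le1$, Stirling's formula gives
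\[
\E\Delta_k^t=\frac{\Gamma(\frac{m-k}2+t)\,\Gamma(\frac m2)}{\Gamma(\frac{m-k}2)\,\Gamma(\frac m2+t)}=\Big(\frac{m-k}m\Big)^te^{O(1/(m-k))}.
\]
The powers of $(m-k)/m$ cancel in $\E\Delta^b(\E\Delta^{-b/4})^4$, which is therefore $n^{O(1)}$. The upper bound now follows from \eqref{holder} and Proposition \ref{core}.

For the lower bound, fix a closed ball in the interior of $\mathcal E_3$ on which the triangle inequality $y_{12}+y_{13}+y_{23}\ge-1$ fails. The determinant is bounded below on this ball. By \eqref{density}, the leading $3\times3$ submatrix of $Y_{n,m}$ lies in the ball with probability at least $e^{-Cm}$.
\end{proof}

\begin{thm}\label{volume}
There is an absolute constant $c>0$ such that, for all $n\ge3$,
\[
(1-e^{-cn})\,\vol(\In)\le\vol(\Cut)\le\vol(\In).
\]
Moreover,
\[
\vol(\Cut)=\big(1-e^{-\Theta(n)}\big)\Big(\frac\pi4\Big)^{n(n-1)/4}\,\frac{\prod_{k=2}^n\Gamma(k/2)}{\Gamma((n+1)/2)^{n-1}}.
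\]
\end{thm}

\begin{proof}
Take $m=n+1$ in Theorem \ref{gram}. In this case \eqref{density} is the constant $1/\vol(\En)$, and $\vol(\In)=2^{-\binom n2}\vol(\En)$.
\end{proof}

\section{Conclusion and open problems}

We have shown that the part of the elliptope outside the cut polytope has relative volume $\exp(-\Theta(n))$. The closed formula for the volume of the elliptope is therefore also a formula for the volume of the cut polytope, with exponentially small relative error. Up to the constant in the exponent, all the facets of the cut polytope together remove no more of the elliptope than one triangle inequality does.

Our constant $c$ comes from several crude estimates, and we have not computed it. Hansen \cite{H} raised the question of whether the lower bound in Theorem \ref{hansen} is asymptotically exact. The following weaker form of his question remains open.

\begin{problem}
Decide whether
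\[
\lim_{n\to\infty}-\frac1n\log(1-R_n)=\frac12\log\frac{27}{16}.
\]
By Theorems \ref{hansen} and \ref{volume}, all limit points of this sequence lie in $[c,\frac12\log\frac{27}{16}]$.
\end{problem}

By \eqref{density}, applied to principal submatrices of a fixed size $k$, a positive answer would also settle the following deterministic question.

\begin{problem}
Is it true for every $k$ that each $Y\in\mathcal E_k$ with $\det Y>16/27$ belongs to $\mathcal C_k$?
\end{problem}

\end{document}
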